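# Common Bonus Pricing Is Within a Constant of Personalized Pricing for Subadditive Utilities When Workers Know Their Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing requester with a hard budget can offer each worker a separate price, or publish one bonus schedule for everyone. The loss from the second choice is the *price of agnosticism*. Shin, Choi, Yi and Ok bounded it for additive utility in large markets, with bounded quality-to-cost ratios and an enlarged budget.

We prove that it is at most an absolute constant for every monotone subadditive function of the submitted outputs, for any finite set of possible outputs and any number $n$ of workers, with no extra budget. We assume that workers are independent, have atomless costs, and each know the one output they would submit. Every pricing is evaluated under its worst arrival order.

When outputs are scalar qualities and utility increases with quality, a nondecreasing schedule with $O(\log n)$ levels is within a constant of even the omniscient optimum, and $\Omega(\log n)$ levels can be necessary. If workers know only the distribution of their output, the constant bound fails. The worst-case gap is then $\Theta(\log n/\log\log n)$, up to an additive term proportional to the largest value of one output.

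## 1 Introduction

Microtask platforms usually let a requester post a single payment rule. The rule may reward better work with a bonus, but it cannot depend on who does the work. Shin, Choi, Yi and Ok [1] asked what this restriction costs, and argued that a well-chosen bonus makes personalization largely unnecessary.

Their theorem concerns a requester who adds up the qualities she receives. In that case there is a natural schedule, which is to pay in proportion to quality. Many tasks are different. A proofreader submits a set of corrections, and a sensing worker submits a reading from some location. What a submission is worth depends on the other submissions. Non-additive utility appears in [1] only in an experiment, and uncertain self-evaluation and the complexity of the schedule are left there as future directions.

We show that the thesis of [1] holds, up to a constant, for all subadditive utilities, and that it depends on workers knowing what they will submit. All results assume independent workers and worst-case arrival order.

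**(a) Price of agnosticism.** If workers know their outputs and have atomless costs, some deterministic common pricing obtains a constant fraction of the optimal personalized utility with the same budget (Theorem 1). The main step is a conversion that does not look at the utility. It turns any worker-by-worker hiring rule into one random common pricing that is competitive, under an expected-budget constraint, for all subadditive utilities at once (Theorem 2).

**(b) Number of bonus levels.** In the same model with scalar qualities, and utility increasing in quality, $\Theta(\log n)$ payment levels are sufficient and sometimes necessary for a constant fraction. The schedule can be nondecreasing, and it competes with a requester who sees all profiles in advance (Theorem 3).

**(c) Uncertain outputs.** Suppose workers take hidden actions with random outputs and continuously distributed costs. Apart from an additive term proportional to the largest value of one output, the worst-case gap is $\Theta(\log n/\log\log n)$ for subadditive utilities and constant for submodular ones. The lower bound needs only one action per worker and survives any constant budget augmentation (Theorem 4).

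Section 2 gives the model and Section 3 the results. The proofs are in the Appendix.

### 1.1 Related Work

**Common pricing with bonus.** The model and the question come from [1], which is the closest work. It obtains a $1-o(1)$ fraction of the personalized optimum for additive utility in large markets, using a budget enlarged by a factor that depends on the quality-to-cost ratios. We lose a constant fraction of the utility instead, and remove all four restrictions.

**Budget feasibility.** Singer [2] introduced budget-feasible procurement. With bids, a constant approximation for subadditive values is known in the Bayesian setting [3], as is the optimal large-market ratio for additive values [4]. Constant-factor posted pricing is known for symmetric submodular values with identically distributed costs [5], and for submodular values with personalized prices [6]. We follow [1, 6] in first relaxing the budget to hold in expectation. Their upper bounds on the optimum cannot be matched by any pricing here (Proposition 1). A related obstacle for online procurement beyond submodular values appears in [7].

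**Non-discriminatory payments.** Anonymous pricing is approximately optimal for selling one item to independent regular buyers [8]. Anagnostides et al. [9] give anonymous budget-feasible rules with constant price of anarchy for submodular values. Their payments depend on the whole set of participants, so they are not posted prices. Anonymous and equal-pay contracts are studied in [10, 11] for a profit-maximizing principal who knows the costs.

**Techniques.** Subsampling a subadditive function [12], sequential stochastic domination [13] and Poissonization [14] are standard. Lemma 3 uses the monomer–dimer measure [15] with an induction in the style of the local lemma [16]. Lemma 4 defers decisions as in the sampling lemma of [17]. One step of Theorem 3 is the threshold argument of [18]. To our knowledge, the proxy construction in Lemma 5 is new.

## 2 Model and Problem Formulation

### 2.1 System Model

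There are $n$ workers, a budget $B>0$ and a finite set $S$ of possible outputs. Worker $i$ has a private profile $(s_i,c_i)\in S\times\mathbb R_{\ge0}$. If she works, she submits $s_i$ and incurs cost $c_i$. Profiles are independent, with known distributions that may differ between workers. Each $c_i$ is atomless, and may be arbitrarily correlated with $s_i$.

**Utility.** The requester receives a multiset $A\in\mathbb N^S$ of outputs and has utility $u(A)\ge0$. We identify $s\in S$ with the multiset $\{s\}$ and write $0$ for the empty multiset. Throughout, *subadditive* means
$$u(0)=0,\qquad u(A)\le u(A+A')\le u(A)+u(A').$$

**Pricing and worker behavior.** A *personalized pricing* consists of functions $p_i:S\to\mathbb R_{\ge0}$. It is *common* if all the $p_i$ are equal. Workers arrive in an order $\sigma$ that is fixed before profiles are drawn. As in [1], worker $i$ is turned away if the remaining budget is less than $\max_s p_i(s)$. Otherwise she is admitted, and she works for payment $p_i(s_i)$ exactly when $p_i(s_i)\ge c_i$. We call a worker *willing* if this last inequality holds. Total payment never exceeds $B$.

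### 2.2 Problem Formulation

Define
$$U(B;p)=\min_\sigma\ \mathbb E[u(\text{submitted outputs})].$$
Let $\mathrm{OPP}(B)$ and $\mathrm{OCP}(B)$ be its suprema over personalized and common pricings. The price of agnosticism is $\mathrm{OPP}(B)/\mathrm{OCP}(B)$. The *omniscient optimum* is
$$\mathrm{OPT}(B)=\mathbb E\max\Big\{u\Big(\sum_{i\in I}s_i\Big):\ \sum_{i\in I}c_i\le B\Big\}\ \ge\ \mathrm{OPP}(B).$$

We also use an ex-ante benchmark. A *hiring rule* $h$ decides independently for each worker whether to hire her. It may use her identity, her true profile and randomness, and it never hires a worker whose cost exceeds $B$. Let $F(h)$ be its expected utility and $\mathrm{cost}(h)$ the expected total cost of those it hires.

For a common pricing $p$, let $F(p)$ and $M(p)$ be the expected utility and expected total payment when nobody is turned away.

## 3 Main Results

### 3.1 Price of Agnosticism

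**Theorem 1 (Price of agnosticism).** *In the model of Section 2, for every subadditive utility,*
$$\mathrm{OPP}(B)\le 4104\cdot\mathrm{OCP}(B).$$

We have not optimized the constant. The theorem follows from a statement in which the benchmark sees private costs and pays nothing above them.

**Theorem 2 (Utility-oblivious conversion).** *In the model of Section 2, for every hiring rule $h$ there is a random common pricing $p\le B$ with $\mathbb E M(p)\le\mathrm{cost}(h)/2$ such that, for all subadditive utilities simultaneously,*
$$\mathbb E F(p)\ge F(h)/57.$$

The pricing is drawn once and is then shown to all workers.

**The difficulty.** It is easy to set prices that buy a constant fraction of the expected number of copies of each output that $h$ buys. This is not enough. Consider the *consensus utility* $u(A)=\max_s A(s)$ on $m$ outputs. One worker dedicated to each output gives utility $1$. In contrast, $m$ workers with independent uniform outputs give utility $\Theta(\log m/\log\log m)$, with the same expected counts. So it matters which workers supply the outputs, and a common price always attracts the cheapest ones.

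**The idea.** Each hired submission of a rare output is assigned a *proxy*, a worker who might have supplied that output more cheaply. A proxy can replace only one submission. However, a proxy who crowds out many submissions at once reflects a rare coincidence. We show that such submissions are dominated by two heavily thinned copies of the hiring rule, and the thinning makes it affordable to hire the original workers together with their cheaper competitors. Plentiful outputs are handled separately, by a random matching.

The next proposition explains the choice of utility class and benchmark.

**Proposition 1.** *(i) For some monotone utility that is not subadditive, $\mathrm{OPP}(B)>0=\mathrm{OCP}(B)$. (ii) For consensus utilities, $\mathrm{OPT}(B)/\mathrm{OPP}(B)$ is unbounded.*

### 3.2 Scalar Quality and the Number of Bonus Levels

In [1], outputs are qualities in $\mathbb R_{\ge0}$ and prices increase with quality. Theorem 1 does not promise monotone prices. In this setting, however, we can prove more.

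**Theorem 3 (Bonus levels).** *Take $S=\mathbb R_{\ge0}$ in the model of Section 2. Let $u$ be a measurable subadditive utility that does not decrease when a quality is raised, with $\mathbb E u(s_i)<\infty$ for all $i$.*

1. *Some nondecreasing common pricing with at most $2+\log_2 n$ positive values has $U(B;p)\ge\mathrm{OPT}(B)/C$, where $C$ is an absolute constant.*
2. *For each fixed $\delta>0$, there are additive instances in which every common pricing with $U(B;p)\ge\delta\,\mathrm{OPP}(B)$ takes $\Omega(\log n)$ values.*

### 3.3 Uncertain Outputs and Hidden Effort

In the *uncertain-output model*, $S$ is again finite. Worker $i$ has a fixed finite set of actions, and her private type gives each action $a$ a cost $c_{ia}\ge0$ and an output distribution $q_{ia}$. Types are independent. Given her output distributions, a worker's cost vector has a density.

An admitted worker takes the action that maximizes expected payment minus cost, and declines if that maximum is negative. Outputs are drawn independently given the actions.

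Let $u_{\max}=\max_{s\in S}u(s)$. Let $\Lambda_n=\Theta(\log n/\log\log n)$ be the expected maximum of $n$ independent Poisson variables of mean $1$.

**Theorem 4 (Uncertain outputs).** *In the uncertain-output model:*

1. *For every subadditive utility,*
$$\mathrm{OPP}(B)\le136\,\Lambda_n\,\mathrm{OCP}(B)+18\,u_{\max}.$$
*If $u$ is also submodular, meaning that $u(A+s)-u(A)$ is nonincreasing in $A$, then $\Lambda_n$ can be replaced by $1$.*
2. *For each fixed integer $\gamma\ge1$, there are instances with consensus utility, one action per worker and $u_{\max}=1$ in which*
$$\mathrm{OPP}(B)=\Omega(\log n/\log\log n),\qquad \mathrm{OCP}(\gamma B)\le5\gamma.$$

A worker who knows her output can be attracted by a price on that output alone. A worker who does not must be promised a good payment on average over many outputs, and cheaper workers collect on all of them.

**Proposition 2.** *The additive term in Theorem 4 cannot be dropped, even for additive utility.*

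## 4 Conclusion

For independent workers with atomless costs who know their outputs, a common bonus replaces personalization up to a constant for every subadditive utility. When workers are uncertain about their outputs, the loss can grow with their number. We leave two questions open.

**Choice without uncertainty.** Suppose a worker chooses among several outputs and knows exactly what each choice yields. The upper bound of Theorem 4 applies, but the lower bound does not. We do not know whether $\Lambda_n$ can then be replaced by a constant.

**Constants and computation.** Our constants are large, and Theorem 1 is an existence result. The best constant, and the complexity of finding a good schedule, remain to be determined.

## References

[1] S. Shin, H. Choi, Y. Yi, J. Ok. Power of bonus in pricing for crowdsourcing. arXiv:1804.03178.

[2] Y. Singer. Budget feasible mechanisms. FOCS 2010.

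[3] X. Bei, N. Chen, N. Gravin, P. Lu. Budget feasible mechanism design: from prior-free to Bayesian. STOC 2012.

[4] N. Anari, G. Goel, A. Nikzad. Mechanism design for crowdsourcing: an optimal 1−1/e competitive budget-feasible mechanism for large markets. FOCS 2014.

[5] A. Badanidiyuru, R. Kleinberg, Y. Singer. Learning on a budget: posted price mechanisms for online procurement. EC 2012.

[6] E. Balkanski, J. Hartline. Bayesian budget feasibility with posted pricing. WWW 2016.

[7] A. Charalampopoulos, D. Fotakis, T. Tolias. Repeated descent: a framework for online budget-feasible auctions. arXiv:2606.01142.

[8] S. Alaei, J. Hartline, R. Niazadeh, E. Pountourakis, Y. Yuan. Optimal auctions vs. anonymous pricing. FOCS 2015.

[9] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, W. Zheng. Compensation design. arXiv:2607.14438.

[10] J. Brüstle, P. Dütting, S. Leonardi, T. Ponitka, M. Russo. Anonymous contracts. arXiv:2602.12118.

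[11] M. Feldman, Y. Gal-Tzur, T. Ponitka, M. Schlesinger. Equal-pay contracts. arXiv:2601.15478.

[12] U. Feige. On maximizing welfare when utility functions are subadditive. SIAM J. Comput., 2009.

[13] T. Liggett, R. Schonmann, A. Stacey. Domination by product measures. Ann. Probab., 1997.

[14] M. Mitzenmacher, E. Upfal. *Probability and Computing.* Cambridge University Press, 2005.

[15] O. Heilmann, E. Lieb. Theory of monomer-dimer systems. Comm. Math. Phys., 1972.

[16] A. Scott, A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. J. Stat. Phys., 2005.

[17] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. J. ACM, 1995.

[18] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. Ann. Probab., 1984.

# Appendix

## A Proof of Main Results

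### A.1 Proof of Theorems

**Independent outputs.** Let $x=(x_i)$ be a family of subprobability vectors on $S$. Put $F(x)=\mathbb E u(\sum_iX_i)$, where the $X_i\in S\cup\{0\}$ are independent and $\mathbb P(X_i=s)=x_i(s)$. This agrees with our use of $F$ for hiring rules and pricings.

The function $F$ is nondecreasing. Coloring each output at random and using subadditivity gives
$$F(x+y)\le F(x)+F(y),\qquad F(x)\le kF(x/k)\quad(k=1,2,\dots),\tag{1}$$
where the first inequality applies whenever $x+y$ is such a family.

For possibly dependent $Y_i\in S\cup\{0\}$, we use the implication
$$\mathbb P(Y_i=s\mid Y_{-i})\le x_i(s)\ \text{ for all }i\text{ and }s\in S\quad\Longrightarrow\quad\mathbb E u\Big(\sum_iY_i\Big)\le F(x),\tag{2}$$
and the same implication with both inequalities reversed.

To prove (2), note that its hypothesis persists when we condition only on $Y_1,\dots,Y_{i-1}$. We can therefore construct, one index at a time, a variable $X_i$ that has law $x_i$ given the past and equals $Y_i$ whenever $Y_i\ne0$. These $X_i$ are independent. For the reverse implication, arrange that $X_i=Y_i$ whenever $X_i\ne0$.

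**Ranks and levels.** For each output $s$, the function $\nu_s(c)=\sum_i\mathbb P(s_i=s,\ c_i\le c)$ is continuous. A worker with $c_i\le B$ has *rank* $\nu_{s_i}(c_i)$. For $0\le z\le\nu_s(B)$, define
$$c_s(z)=\min\{c\ge0:\nu_s(c)\ge z\},\qquad G_i(s,z)=\mathbb P(s_i=s,\ c_i\le c_s(z)).$$
Almost surely, a worker with output $s$ and rank $z$ has cost $c_s(z)$. Since $\sum_iG_i(s,z)=z$, each $G_i(s,\cdot)$ has a density $g_i(s,\cdot)$. Beyond $\nu_s(B)$, extend $g_i$ by zero and keep $G_i$ constant.

A *level vector* $\ell$, with $0\le\ell_s\le\nu_s(B)$, denotes the common pricing $p(s)=c_s(\ell_s)\le B$. It attracts the workers with output $s$ and rank at most $\ell_s$, and
$$M(\ell)=\sum_s\ell_s\,c_s(\ell_s).$$
A hiring rule is described by densities $h_i(s,z)\le g_i(s,z)$. With $h(s,z)=\sum_ih_i(s,z)$,
$$\mathrm{cost}(h)=\sum_s\int h(s,z)\,c_s(z)\,dz.$$

The following lemmas are proved in Section A.2.

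**Lemma 1 (Relaxing the benchmark).** *For every personalized pricing $p$ there is a hiring rule $h$ with $\mathrm{cost}(h)\le4B$ and $U(B;p)\le2F(h)$.*

**Lemma 2 (Restoring the budget).** *Let $p\le B$ be a common pricing.*

*(a) If $M(p)\le B/4$, and the positive values of $p$ are all at most $B/2$ or all above $B/2$, then $F(p)\le2U(B;p)$.*

*(b) In all cases, $F(p)\le(4+16M(p)/B)\,\mathrm{OCP}(B)$.*

**Lemma 3 (Buying a fixed multiset).** *If $A\in\mathbb N^S$ and $\sum_ix_i(s)\ge A(s)$ for all $s$, then $u(A)\le8F(x)$.*

**Lemma 4 (High ranks).** *If $h$ hires only at ranks above $1$, there is a random level vector $\ell$, chosen without reference to $u$, with $\mathbb EM(\ell)\le\mathrm{cost}(h)/2$ and $F(h)\le34\,\mathbb EF(\ell)$.*

**Lemma 5 (Low ranks).** *If $h$ hires only at ranks at most $1$, there is a random level vector $L$, chosen without reference to $u$, with $\mathbb EM(L)\le\mathrm{cost}(h)$ and $F(h)\le23\,\mathbb EF(L)$.*

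**Proof of Theorem 2.** Split $h$ at rank $1$ and apply Lemmas 4 and 5 to the two parts. By (1),
$$F(h)\le34\,\mathbb EF(\ell)+23\,\mathbb EF(L).$$
Post $\ell$ with probability $34/57$ and $L$ otherwise. The expected payment is at most $\frac{23}{57}\mathrm{cost}(h)\le\mathrm{cost}(h)/2$. ∎

**Proof of Theorem 1.** Given a personalized pricing $p'$, take $h$ from Lemma 1 and $p$ from Theorem 2. Then $\mathbb EM(p)\le2B$. Applying Lemma 2(b) to each realization of $p$ gives
$$U(B;p')\le2F(h)\le114\,\mathbb EF(p)\le114\cdot36\cdot\mathrm{OCP}(B).\qquad∎$$

**Proof of Theorem 3.** *Part 1.* Ignore workers whose cost exceeds $B$. Let $V$ be the supremum of $U(B;p)$ over the pricings allowed in the statement. We show that $\mathrm{OPT}(B)=O(V)$.

*Step 1: the highest qualities.* Choose a quality $q$ and a pricing that is $0$ below $q$, is $B$ above $q$, and lies in $[0,B]$ at $q$, so that the expected number of willing workers is $1/2$. Atomless costs make this possible, unless the flat price $B$ attracts fewer. In that case use the flat price.

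Given that worker $i$ is willing, with probability at least $1/2$ nobody else is. Hence
$$\sum_i\mathbb E[u(s_i);\ i\text{ is willing}]\le2V.$$
In the flat-price case this gives $\mathrm{OPT}(B)\le2V$, and we are done. Otherwise it gives
$$\mathbb E\sum_{i:\,s_i>q}u(s_i)\le2V,\qquad u(q)\le4V.\tag{3}$$

*Step 2: staircases.* Call a finite family of pairs $(t_k,\pi_k)$, indexed by distinct integers $k\ge1$, *admissible* if:

- $\sum_k2^k\pi_k\le B/4$;
- for each $k$, the expected number of workers with quality at least $t_k$ and cost at most $\pi_k$ is at least $2^k$.

Let $D$ consist of $2^{k-1}$ copies of $t_k$ for each $k$. We claim that
$$u(D)\le16V.\tag{4}$$

Lower each $\pi_k$ until its expected number is exactly $2^k$. Set $p(s)=\max\{\pi_k:t_k\le s\}$, with $\max\emptyset=0$. This pricing is nondecreasing and has at most $\log_2n$ positive values. Every willing worker is paid $\pi_k$ for some $k$ in whose group she is counted, so $M(p)\le B/4$. Also $p\le B/2$. The proof of Lemma 2(a) does not use finiteness of $S$, so $F(p)\le2V$.

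In increasing order of $k$, reserve a portion of group $k$ of expected size $2^{k-1}$, disjoint from the earlier portions. This is possible because those have total size below $2^{k-1}$. Lower the qualities in portion $k$ to $t_k$ and discard all other workers. Lemma 3 gives $u(D)\le8F(p)$, which proves (4).

*Step 3: covering an affordable set.* For $k\ge1$ and $j\ge0$, let $q_{kj}$ be the largest $t$ such that, in expectation, at least $2^k$ workers have quality at least $t$ and cost at most $B2^{-j}$. Put $q_{kj}=-\infty$ if there is no such $t$. Let $Z_{kj}$ count the workers with quality above $q_{kj}$ and cost at most $B2^{-j}$. Then $\mathbb EZ_{kj}\le2^k$.

Let $\kappa\ge5$ be the least integer such that
$$Z_{kj}<2^{k+\kappa-1}\qquad\text{for all }k\ge1\text{ and }0\le j\le2(k+\kappa).$$
A sum $Z$ of independent indicators satisfies $\mathbb P(Z\ge a)\le2^{-a}$ when $a\ge6\,\mathbb EZ$ [14]. So for $t\ge5$,
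$$\mathbb P(\kappa>t)\le\sum_{k\ge1}(2k+2t+1)\,2^{-2^{k+t-1}},$$
and therefore $\mathbb E2^\kappa=O(1)$.

Fix the profiles and a set of workers of total cost at most $B$. Sort the set by decreasing quality. Block $b$ consists of positions $2^b,\dots,2^{b+1}-1$, and $C_b$ denotes its cost.

Consider each $b=k+\kappa$ with $k\ge1$ for which block $b+1$ is nonempty. Take the largest $j\in\{0,\dots,2b\}$ with $B2^{-j}\ge2C_b/2^b$, and set $\pi_k=B2^{-j}$ and $t_k=q_{kj}$. At least $2^{b-1}>Z_{kj}$ members of block $b$ cost at most $\pi_k$. Hence $t_k$ is finite and one of these members has quality at most $t_k$. Every member of block $b+1$ therefore has quality at most $t_k$. Moreover,
$$\sum_k2^k\pi_k\le2^{-\kappa}\sum_b\big(4C_b+B2^{-b}\big)\le\frac{5B}{32},$$
so the family is admissible.

Block $b+1$ has at most $2^{\kappa+2}\cdot2^{k-1}$ members, and fewer than $2^{\kappa+2}$ members precede block $\kappa+2$. By (4), the utility of the set is at most
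$$\sum_{i:\,s_i>q}u(s_i)+2^{\kappa+2}\big(u(q)+16V\big).$$
Taking expectations and using (3) proves Part 1.

*Part 2.* For $t=1,\dots,T$, take $2^t$ workers of quality $2^{-t}$ with costs uniform on $[2^{-t-1},2^{-t}]$. Let utility be total quality and let $B=T$. Paying each worker her quality hires everyone, so $\mathrm{OPP}(B)=T=\Theta(\log n)$.

Let $p$ be a common pricing with $k$ positive values, and put $d=\lceil\log_2(2/\delta)\rceil$. At most $k(d+2)$ indices $t$ satisfy $2^{-t-1}\le p(2^{-t})\le2^{d-t}$, and each contributes utility at most $1$. Every other hired worker is paid more than $2^d$ times her quality. Thus $U(B;p)\le k(d+2)+\delta T/2$, and reaching $\delta T$ requires $k\ge\delta T/(2d+4)$. ∎

**Proof of Theorem 4.** *Part 1.* The proofs of Lemmas 1 and 2(a) apply in this model. They use only that workers' responses, if admitted, are independent, and that expected cost is at most expected payment. So a personalized pricing $p'$ yields independent worker behaviors with output laws $x_i$, total expected cost at most $4B$, and $U(B;p')\le2F(x)$. Put $\mu=\sum_ix_i$.

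The workers' total surplus under a common pricing is
$$W(p)=\sum_i\mathbb E\max\Big\{0,\ \max_a\big(\langle p,q_{ia}\rangle-c_{ia}\big)\Big\}.$$
For each $p$, ties have probability zero. By dominated convergence, $W$ is differentiable and its gradient is the vector of expected output counts. Workers could follow the behaviors above, so $W(p)\ge\langle p,\mu\rangle-4B$.

Let $p$ minimize $W(p)-\langle p,\mu\rangle/17$ over $[0,B/2]^S$, and let $\lambda=\nabla W(p)$. Comparison with the zero pricing gives $W(p)\le\langle p,\mu\rangle/17$. Hence $\langle p,\mu\rangle\le17B/4$. The first-order conditions are
$$p(s)>0\ \Rightarrow\ \lambda(s)\le\mu(s)/17,\qquad p(s)<B/2\ \Rightarrow\ \lambda(s)\ge\mu(s)/17.$$
The first gives $M(p)\le B/4$, so $F(p)\le2\,\mathrm{OCP}(B)$ by Lemma 2(a).

The outputs priced at $B/2$ have total $\mu$-mass below $9$. Let $x'$ be $x$ with these outputs removed. Then $F(x)\le F(x')+9u_{\max}$ and $\sum_ix'_i\le17\lambda$.

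Write $\Phi(\lambda)$ for the expected utility of independent Poisson counts with means $\lambda$. Give each worker $N_i\sim\mathrm{Poisson}(1)$ independent draws from $x'_i$. This produces Poisson counts with means $\sum_ix'_i$. Since $\mathbb P(N_i\ge1)\ge1/2$,
$$F(x')\le2F(x'/2)\le2\Phi(17\lambda)\le34\,\Phi(\lambda).$$

Now give each worker $N_i$ draws from her output law under $p$, which produces Poisson counts with means $\lambda$. Condition on the $N_i$ and split the draws into $\max_iN_i$ rounds. This gives $\Phi(\lambda)\le\Lambda_nF(p)$.

If $u$ is submodular, expected utility is concave in each $N_i$ separately. Jensen's inequality, applied one worker at a time, then gives $\Phi(\lambda)\le F(p)$. Combining these inequalities proves Part 1.

*Part 2.* Let $|S|=m$ and $B=2m$. There are $m$ *explorers*, each with a uniformly random output that she cannot foresee and a cost uniform on $[1,2]$. For each output there are $5\gamma$ *specialists*, who produce it surely at a cost uniform on $[0,1/2]$.

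Offering $2$ to explorers and $0$ to specialists gives the maximum load of $m$ balls in $m$ bins. Its expectation is $\Omega(\log m/\log\log m)$ [14].

Consider a common pricing $p$ with budget $\gamma B$, and let the specialists arrive first. If $\sum_sp(s)<m$, no explorer works. Otherwise, the prices that are at least $1/2$ sum to at least $m/2$. Admitting every specialist would then cost at least $5\gamma m/2>\gamma B$. So some specialist is turned away, and so is every later worker. In both cases the utility is at most $5\gamma$. ∎

### A.2 Proof of Lemmas

**Proof of Lemma 1.** Workers with $\max_sp_i(s)>B$ are never admitted, so discard them. Order the rest by increasing $\max_sp_i(s)$. In this order, once a worker is turned away, all later workers are too.

Let $Z_i\in[0,B]$ be the payment worker $i$ would receive if admitted. Cut the order into consecutive blocks whose sums of $\mathbb EZ_i$ lie in $[3B,4B)$, except that the last may be smaller. A block sum with mean $m\ge3B$ has variance at most $mB$. By the one-sided Chebyshev inequality, it is at most $B$ with probability at most
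$$\frac{mB}{mB+(m-B)^2}\le\frac37<\frac12.$$

Let $h^k$ hire the willing workers of block $k$, so that $\mathrm{cost}(h^k)\le4B$. Block $k$ is reached only if every earlier block sum is at most $B$, and this event is independent of block $k$. By subadditivity,
$$U(B;p)\le\sum_{k\ge1}2^{-(k-1)}F(h^k)\le2\max_kF(h^k).\qquad∎$$

**Proof of Lemma 2.** (a) Fix any order. Let $\tau$ be the first position at which the payments to willing workers total more than $B/2$, with $\tau=\infty$ if there is none. By Markov's inequality, $\mathbb P(\tau<\infty)\le1/2$.

Everyone up to and including position $\tau$ is admitted. With low prices, at least $B/2$ remains when each of them arrives. With high prices, nothing has yet been spent.

Given $\tau=t$, the later workers keep their original distributions, so the willing ones among them have expected utility at most $F(p)$. Subadditivity gives $F(p)\le U(B;p)+F(p)/2$.

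(b) For $T\subseteq S$, let $p_T$ equal $p$ on $T$ and $0$ elsewhere. By (1), $F(p)\le\sum_TF(p_T)$ for every partition of $S$. Let $M_s$ be the expected payment for output $s$.

Make each output with $M_s>B/8$ a part by itself. Let $N$ be its number of willing workers and put $k=\lfloor B/p(s)\rfloor\ge B/(2p(s))$. The pricing $p_{\{s\}}$ hires $\min(N,k)$ workers in every order. Write $v(j)$ for the utility of $j$ copies of $s$. Then $v(N)\le(1+N/k)v(k)$, and independence gives $\mathbb E[N;\,N>k]\le\mathbb EN\cdot\mathbb P(N\ge k)$. Therefore
$$\begin{aligned}F(p_{\{s\}})&\le\mathbb Ev(\min(N,k))+\frac{\mathbb EN}{k}\,v(k)\,\mathbb P(N\ge k)\\&\le\Big(1+\frac{2M_s}B\Big)\mathrm{OCP}(B)\le\frac{10M_s}B\,\mathrm{OCP}(B).\end{aligned}$$

Separate the remaining outputs according to whether their price exceeds $B/2$. Pack each class greedily into parts with expected payment in $(B/8,B/4]$, leaving at most one smaller part per class. If these outputs have total expected payment $M'$, there are at most $2+8M'/B$ parts. By (a), each contributes at most $2\,\mathrm{OCP}(B)$. Summing over all parts proves (b). ∎

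**Proof of Lemma 3.** Form a set $T$ of slots, with $A(s)$ slots labeled $s$. Let $J$ consist of four copies of the set of workers. For a copy $j$ of worker $i$ and a slot $t$ labeled $s$, put $w_{jt}=x_i(s)/\sum_kx_k(s)$. Then
$$\sum_{j\in J}w_{jt}=4,\qquad\sum_{t\text{ labeled }s}w_{jt}\le x_i(s),\qquad\sum_tw_{jt}\le1.$$

Draw a matching between $J$ and $T$, of any size, with probability proportional to the product of its edge weights. Let $Q$ be the multiset of labels of the matched slots.

Given the partners of all other members of $J$, copy $j$ is matched to $t$ with probability at most $w_{jt}$. Applying (2) to each of the four copies of the workforce gives $\mathbb Eu(Q)\le4F(x)$.

For $R\subseteq T$, let $Z(R)$ be the total weight of matchings whose matched slots are exactly $R$. Let $Z_j(R)$ be the weight of those that also leave $j$ unmatched. We show by induction on $|R|$ that $Z_j(R)\ge Z(R)/2$ for all $j$.

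The claim is clear for $R=\emptyset$. Whenever it holds for $R$, it implies
$$Z(R\cup\{t\})=\sum_jw_{jt}Z_j(R)\ge2Z(R)\qquad(t\notin R).\tag{5}$$
So if it holds for all sets smaller than $R$, then
$$Z(R)-Z_j(R)=\sum_{t\in R}w_{jt}Z_j(R\setminus\{t\})\le\sum_{t\in R}w_{jt}\frac{Z(R)}2\le\frac{Z(R)}2,$$
which completes the induction.

By (5), each slot is matched with probability at least $2/3$, given which other slots are matched. Apply the reverse form of (2), and then (1), with the slots in the role of workers. This gives $\mathbb Eu(Q)\ge u(A)/2$, and hence $u(A)\le8F(x)$. ∎

**Proof of Lemma 4.** Independently for each $i$, draw a point $X_i=(s,z)$ with density $h_i/2$, and no point otherwise. By (1), the outputs of these points have expected utility at least $F(h)/2$. Define
$$\ell_s=\max\{t\ge0:\ \text{at least }t\text{ points have output }s\text{ and rank at least }t\}.$$
Call a point $(s,z)$ *upper* if $z\ge\ell_s$, and *lower* otherwise. Let $K_s$ be the number of upper points with output $s$.

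*Payment.* We have $K_s\ge\ell_s$, and each of these points costs at least $c_s(\ell_s)$. So $M(\ell)$ is at most the total cost of the points, and $\mathbb EM(\ell)\le\mathrm{cost}(h)/2$.

*Upper points.* If some point has output $s$, then $\ell_s\ge1$, because all ranks exceed $1$. By maximality of $\ell_s$, at most $\ell_s$ of these points have rank strictly above $\ell_s$. Ranks are almost surely distinct, so $K_s\le\lfloor\ell_s\rfloor+1\le2\lfloor\ell_s\rfloor$.

The pricing $\ell$ buys $\ell_s$ copies of $s$ in expectation. By Lemma 3, the upper points have utility at most $16F(\ell)$.

*Lower points.* Adding or deleting points of rank below $\ell_s$ does not change $\ell_s$. Hence the list $\Gamma$ of upper points, with their owners, determines $\ell$. A possible list $\Gamma$ occurs exactly when its owners have the listed points and every other worker has either no point or a point below $\ell$.

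Given $\Gamma$, the other workers are therefore independent. Each is conditioned on an event of probability at least $1/2$. Her point then has density at most $h_i\le g_i$, supported below $\ell$. So the lower points have conditional expected utility at most $F(\ell)$.

Together these bounds give $F(h)/2\le17\,\mathbb EF(\ell)$. ∎

**Proof of Lemma 5.** For $0<z\le1$, define
$$r_s(z)=\min\Big\{1,\ \int_z^1\frac{h(s,t)}t\,dt\Big\}.$$
Draw $L_s\in[0,1]$ independently for each $s$, with $\mathbb P(L_s\ge z)=r_s(z)$. Apart from a possible atom at $0$, the variable $L_s$ has density
$$\frac{h(s,z)}z\,\mathbf 1[r_s(z)<1].\tag{6}$$
Multiplying by $z\,c_s(z)$ and integrating gives $\mathbb EM(L)\le\mathrm{cost}(h)$.

The probability that worker $j$ submits $s$ under this random pricing is
$$y_j(s)=\mathbb E\,G_j(s,L_s)=\int_0^1g_j(s,z)\,r_s(z)\,dz.$$
We prove that
$$F(h)\le23\,F(y/5)\qquad\text{and}\qquad F(y/5)\le\mathbb EF(L).\tag{7}$$

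*Step 1: proxies.* Write $h=h'+h''$, where $h'$ is the part on which $r_s(z)=1$. The output laws of $h'$ are at most $y$, so $F(h')\le5F(y/5)$ by (1).

Mark each point $(s,z)$ of $h''$ with a proxy $j$, chosen with probability $G_j(s,z)/z$. For a marked point $a=(s,z,j)$, write $r(a)=r_s(z)$. Let $m_i$ be the resulting measure on the marked points of worker $i$, and let $m=\sum_im_i$.

By (6), the density of $m$ at $(s,z,j)$ is $G_j(s,z)$ times the density of $L_s$ at $z$. Also, $\mathbb P(L_s>0,\ r_s(L_s)\le\rho)\le\rho$, because $r_s$ is the tail function of $L_s$. It follows that
$$m(\text{output }s,\ \text{proxy }j)=y_j(s),\tag{8}$$
$$m(\text{proxy }j,\ r\le\rho)\le\rho\sum_sG_j(s,1)\le\rho.\tag{9}$$

Independently for each $i$, draw a marked point $X_i$ from $m_i/6$, and put $X_i=0$ otherwise. Since $\mathbb P(X_i=0)\ge5/6$,
$$\mathbb P(X_i\in da)\le\tfrac15\,m_i(da)\,\mathbb P(X_i=0).\tag{10}$$

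Arrange the points with proxy $j$ in a queue, by increasing $r$, breaking ties by owner. Divide all points into three classes according to their position in their queue:

- position $1$;
- even positions;
- odd positions from $3$ onward.

We show that each class has expected utility at most $F(y/5)$.

*Step 2: the first class.* Let $Y_j$ be the output at the front of queue $j$, or $0$ if the queue is empty. Deleting a point from queue $j$ does not change $Y_{-j}$. By a union bound over the owner of the front point, followed by (10) and (8),
$$\begin{aligned}\mathbb P(Y_j=s,\ Y_{-j}=\omega)&\le\frac15\sum_im_i(\text{output }s,\ \text{proxy }j)\,\mathbb P(X_i=0,\ Y_{-j}=\omega)\\&\le\frac{y_j(s)}5\,\mathbb P(Y_{-j}=\omega).\end{aligned}$$
Now (2) gives the bound.

*Step 3: the other two classes.* Fix either class. This time, let $Y_i$ be the output of $X_i$ if $X_i$ belongs to the class, and $0$ otherwise.

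Suppose that $Y_i=s$. The point $a=X_i$ has an immediate predecessor $a'=X_{i'}$ in its queue. This predecessor is outside the class and satisfies $r(a')\le r(a)$. Deleting both points moves the later points forward by two positions, which does not change whether any of them belongs to the class. So $Y_{-i}$ is unchanged.

Apply (10) to both $i$ and $i'$, sum over $i'$, and use (9):
$$\begin{aligned}\mathbb P(Y_i=s,\ Y_{-i}=\omega)&\le\frac{\mathbb P(Y_{-i}=\omega)}{25}\int_{\text{output }s}m\big(\text{same proxy as }a,\ r\le r(a)\big)\,m_i(da)\\&\le\frac{\mathbb P(Y_{-i}=\omega)}{25}\int_{\text{output }s}r(a)\,m_i(da)\\&\le\frac{y_i(s)}{25}\,\mathbb P(Y_{-i}=\omega).\end{aligned}$$
The last step uses $h_i\le g_i$. Again (2) gives the bound.

By subadditivity and (1), $F(h'')\le6\cdot3\,F(y/5)$. Adding the bound on $F(h')$ proves the first inequality in (7).

*Step 4: a single price for all workers.* The quantity $F(y/5)$ treats workers as independent, whereas they all face the same random $L$. To compare the two, make each worker *active* independently with probability $1/3$. Let $Y_j$ be worker $j$'s output if she is active and willing under $L$, and $0$ otherwise. Given $L$, the $Y_j$ are independent, with $\mathbb P(Y_j=s\mid L)=G_j(s,L_s)/3$.

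Fix $j$ and $s$, and condition on $Y_{-j}$ and $L_{-s}$. Put $a_k=\sum_{s'\ne s}G_k(s',L_{s'})$. By Bayes' rule, the conditional law of $L_s$ is its original law reweighted by $\varphi(t)\psi(t)$, where
$$\varphi(t)=\prod_{k\ne j:\,Y_k=s}G_k(s,t),\qquad\psi(t)=\prod_{k\ne j:\,Y_k=0}\frac{3-a_k-G_k(s,t)}{3-a_k}.$$

Since $a_k+G_k(s,t)\le1$, each factor of $\psi$ is at least $1/(1+G_k(s,t)/2)\ge e^{-G_k(s,t)/2}$. Since $\sum_kG_k(s,t)\le t\le1$, we get $e^{-1/2}\le\psi\le1$.

Both $\varphi$ and $G_j(s,\cdot)$ are nondecreasing, so they are nonnegatively correlated under the law of $L_s$. With expectations taken under that law,
$$\mathbb P(Y_j=s\mid Y_{-j},L_{-s})=\frac{\mathbb E[G_j\varphi\psi]}{3\,\mathbb E[\varphi\psi]}\ge\frac{e^{-1/2}}3\cdot\frac{\mathbb E[G_j\varphi]}{\mathbb E[\varphi]}\ge\frac{e^{-1/2}}3\,y_j(s)\ge\frac{y_j(s)}5.$$

Average over $L_{-s}$ and apply the reverse form of (2). This gives $F(y/5)\le\mathbb Eu(\sum_jY_j)\le\mathbb EF(L)$, which is the second inequality in (7). ∎

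### A.3 Proof of Propositions

**Proof of Proposition 1.** (i) Take one output, $B=1$, and two workers with costs uniform on $[0,1/4]$ and $[2/3,3/4]$. Utility is $1$ if at least two copies are submitted and $0$ otherwise. Personalized prices $1/4$ and $3/4$ hire both workers. A common price that attracts the second worker cannot be paid twice.

(ii) Let $B=k$, and let each of $m$ outputs have $k$ dedicated workers. Each cost is uniform on $[1/2,1]$ with probability $1/k$, and uniform on $[2k,3k]$ otherwise. As $m\to\infty$, with probability tending to one some output has $k$ cheap workers. So $\mathrm{OPT}(B)\to k$.

A hiring rule of cost at most $4B$ has expected counts $\mu(s)\le1$ with $\sum_s\mu(s)\le8k$. Its largest count is at least $t\ge1$ with probability at most $\sum_s\mu(s)^t/t!\le8k/t!$. By Lemma 1, $\mathrm{OPP}(B)=O(\log k)$, uniformly in $m$. ∎

**Proof of Proposition 2.** Let $B=1$. One worker has cost uniform on $[1/2,1]$. She produces an output of value $1$ with probability $1/10$, and a worthless output otherwise. Two other workers have costs uniform on $[0,1/4]$ and always produce the worthless output. Hiring only the first worker gives $\mathrm{OPP}(B)=1/10$.

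A common pricing that admits anyone is bounded by $1$. To attract the first worker, it must therefore pay at least $4/9$ for the worthless output. If the other two arrive first, then either one of them is turned away, or at most $1/9$ of the budget remains. In both cases the first worker is turned away, so $\mathrm{OCP}(B)=0$. ∎
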